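\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{On the critical number of predictors in Bayesian robust regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayes estimators in the robust regression model with a Gaussian design and $p/n\to\kappa\in(0,1)$. \cite{nevo} showed that a normal mixture prior gives consistency in the Euclidean norm when the likelihood is that of the true errors. We allow an arbitrary error distribution and find the exact threshold for consistency. It is a critical ratio $\kappa_c$, given by an explicit formula in the working likelihood and the error distribution. If $\kappa<\kappa_c$, every prior whose mass near the truth is not exponentially small gives a consistent estimator. If $\kappa>\kappa_c$, the hierarchical normal mixture prior gives an inconsistent one. We derive its limiting error and distribution when the limiting marginal likelihood has a unique maximizer. A correct likelihood has $\kappa_c=1$. For the Laplace likelihood with unknown scale, normal errors have $\kappa_c=0$, and some mixtures of normals have $0<\kappa_c<1$.
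\end{abstract}

\section{Introduction}
Robust regression is meant for data whose error distribution is not known. When the number of predictors $p$ is a fixed fraction $\kappa$ of the sample size $n$, M-estimators have a Euclidean error that does not vanish \citep{elkaroui,donoho}. \cite{nevo} proposed a Bayesian remedy, which combines a robust likelihood with a two-component normal mixture prior on the coefficients. Their main theorem states that the Bayes estimator is consistent. It assumes that the likelihood is the true one, that it is smooth and log-concave, and that the coefficients follow the prior, with $o(n/\log n)$ large ones among them. Their implementation uses the Laplace likelihood and learns the hyperparameters from the data.

In this paper we drop the assumption that the likelihood is correct, and we replace the assumptions on the prior by a single lower bound on its mass. We show that consistency then holds for all $\kappa$ below an explicit critical ratio $\kappa_c$, and that this range cannot be enlarged. Above $\kappa_c$ the hierarchical mixture prior itself fails, even when the true coefficient vector is zero.

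Existing consistency theorems for misspecified models give sufficient conditions. Some bound the entropy of the model or require a summability condition on the prior \citep{kleijn,ramamoorthi}. Others bound an exponential moment of the loss, usually after raising the likelihood to a small power \citep{mehta,syring}. For high-dimensional regression, \cite{chakraborty} prove selection consistency under a robust generalized likelihood, while \cite{chae} and \cite{lee} put a prior on a symmetric error density. On the negative side, \cite{langford} proved that misspecification can cause inconsistency in classification, and \cite{ommen} demonstrated this by simulation in heteroscedastic regression. These results do not locate the boundary between the two behaviors.

Exact asymptotics for $p/n\to\kappa$ are known when both the prior and the likelihood are correct \citep{barbier19}. Under mismatch, \cite{bcps} treat a Gaussian prior with normal errors, and \cite{saenz} treat strongly log-concave priors. Both papers assume that a system of equations has a unique solution. They build on the spin glass model of \cite{st}; see also \citet[Chap.~3]{talagrand} and, for recent work on its free energy, \cite{camilli}. Our posterior distributions are not log-concave, and our priors need not have independent coordinates.

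The proof rests on a reduction to the log-concave case. On the exponential scale, no prior has a larger marginal likelihood than the best isotropic normal prior centered at the truth. This follows by averaging over rotations, a device familiar from the comparison of Ising and spherical spin glasses. The hierarchical mixture attains the bound, since its wide component can absorb the signal while its narrow component imitates any such normal prior. We also show that a posterior that attains the bound must have asymptotically normal coordinates, and this identifies the estimator.

Section \ref{Sec:Weak} gives the assumptions and defines $\kappa_c$. Section \ref{Sec:Model} contains the main theorems, and Section \ref{Sec:Example} evaluates $\kappa_c$ for the Laplace likelihood. Open points are listed in Section \ref{Sec:Discuss}, and all proofs are in Section \ref{Sec:Proofs}.

\section{A weak spot of the marginal likelihood when $p/n\to\kappa\in(0,1)$}
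\label{Sec:Weak}
The Euclidean, $\ell_1$ and operator norms are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{op}$. The data follow
\[
Y=X\beta^0+\epsilon ,
\]
where $\beta^0\in\R^p$ is nonrandom and depends on $n$. Inference is based on a \emph{working} density $f_\theta$, which need not be related to the distribution of the errors. Our assumptions are the following.
\begin{enumerate}
\item[(M1)] $p/n\to\kappa\in(0,1)$.
\item[(M2)] $X$ has i.i.d.\ $N(0,\Sigma)$ rows, and the smallest eigenvalue of $\Sigma$ stays away from zero.
\item[(M3)] The $\epsilon_i$ are i.i.d.\ and independent of $X$. Their distribution is fixed and is not a point mass.
\item[(M4)] $f_\theta(t)=\theta e^{-\rho(\theta t)}$ for $\theta\in\Theta$, where $\rho$ is convex and $K$-Lipschitz and $\int e^{-\rho}=1$. Either $\Theta=\{\theta_0\}$, or $\Theta=(0,\infty)$ and $E|\epsilon_1|<\infty$. In the second case $\theta_0$ is the maximizer of the strictly concave function $\theta\mapsto E\log f_\theta(\epsilon_1)$.
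\end{enumerate}
The Laplace, logistic and Huber densities satisfy (M4). The errors need not be symmetric or have a density, and for a fixed scale they need no moments.

Let $W=X\Sigma^{-1/2}$, with rows $W_i^T$, and let $u=\Sigma^{1/2}(\beta-\beta^0)$. The working likelihood ratio is
\[
\cL(\theta,u)=\prod_{i=1}^n\frac{f_\theta(\epsilon_i-W_i^Tu)}{f_{\theta_0}(\epsilon_i)} .
\]
Write $\gamma_\tau=N(0,\tau I/p)$, with $\gamma_0$ the point mass at zero. The marginal likelihood ratio of this prior for $u$, its posterior and its posterior mean are
\[
M_n(\theta,\tau)=\int\cL(\theta,u)\,d\gamma_\tau,\qquad
d\nu_{\theta,\tau}=\frac{\cL(\theta,u)\,d\gamma_\tau}{M_n(\theta,\tau)},\qquad
m_{\theta,\tau}=\int u\,d\nu_{\theta,\tau}.
\]
If $M_n(\theta,\tau)$ is exponentially large, the data prefer a diffuse cloud around $\beta^0$ to $\beta^0$ itself. To find out when this happens, let $Z$ be an independent standard normal variable and put $\ell_{\theta,s}(y)=\log Ef_\theta(y+\sqrt sZ)$. For $q,s\ge0$ define
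\[
D_\theta(q,s)=E\bigl[\ell_{\theta,s}(\epsilon_1+\sqrt qZ)-\ell_{\theta_0,0}(\epsilon_1)\bigr],
\]
and for $s>0$ define
\[
a_\theta(q,s)=E\bigl[\ell'_{\theta,s}(\epsilon_1+\sqrt qZ)^2\bigr],\qquad
b_\theta(q,s)=-E\,\ell''_{\theta,s}(\epsilon_1+\sqrt qZ).
\]
We write $D,a,b$ when the arguments are clear.

\begin{proposition}
\label{Prop:Free}
Assume (M1)--(M4). For every $\theta\in\Theta$ and $\tau>0$ the system
\begin{equation}
\label{Eq:System}
\kappa q=s^2a,\qquad b=\kappa\Bigl(\frac1s-\frac1\tau\Bigr)
\end{equation}
has a unique solution $(q,s)\in(0,\infty)^2$. At this solution,
\begin{equation}
\label{Eq:G}
\frac1n\log M_n(\theta,\tau)\pto G_\kappa(\theta,\tau):=D+\frac\kappa2\Bigl[(q+s)\Bigl(\frac1s-\frac1\tau\Bigr)-\log\frac\tau s\Bigr].
\end{equation}
Moreover, $\|m_{\theta,\tau}\|^2\to q$ and $\int\|u\|^2d\nu_{\theta,\tau}\to q+s$ in $L^1$.
\end{proposition}

This is a version of the formulas of \cite{st} and \cite{bcps}, and it serves here as a tool. We include a proof because we need it for arbitrary errors, for nonsmooth $\rho$, and without a uniqueness hypothesis.

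Let $\mathcal C$ be the set of $(\theta,q,s)\in\Theta\times(0,\infty)^2$ such that
\[
(q+s)\,b=s\,a\qquad\text{and}\qquad D+\frac{sa}{2}\Bigl[1-\frac sq\log\Bigl(1+\frac qs\Bigr)\Bigr]\ge0 .
\]
With $\inf\emptyset=\infty$, the \emph{critical ratio} is
\begin{equation}
\label{Eq:kc}
\kappa_c=\min\Bigl\{1,\ \inf_{(\theta,q,s)\in\mathcal C}\frac{s^2a_\theta(q,s)}{q}\Bigr\}.
\end{equation}
It depends only on the working family and on the error distribution.

\begin{proposition}
\label{Prop:Sign}
Assume (M1)--(M4). If $\kappa<\kappa_c$, then $G_\kappa<0$ on $\Theta\times(0,\infty)$. If $\kappa>\kappa_c$, then $G_\kappa$ attains a positive maximum on this set.
\end{proposition}

\section{A Bayesian model with a working likelihood}
\label{Sec:Model}
The scale $\theta$ has a fixed prior $\pi$ with full support in $\Theta$. Independently, $\beta$ has a prior $\Pi_n$. By a \emph{Bayes estimator} $\hat\beta$ we mean either the posterior mean or a minimizer of the posterior expectation of $L(\|\beta-\hat\beta\|)$, where $L$ is bounded, continuous and strictly increasing. For consistency we use only one assumption on the prior.
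\begin{enumerate}
\item[(P1)] For every $\eta>0$, $\Pi_n\bigl(\|\Sigma^{1/2}(\beta-\beta^0)\|\le\eta\bigr)=e^{-o(n)}$.
\end{enumerate}
The converse concerns the hierarchical mixture prior. Under it, $(w,\delta_1^2,\delta_2^2)$ is drawn from a hyperprior, and then
\begin{equation}
\label{Eq:Mixture}
\beta_1,\dots,\beta_p\ \text{are i.i.d.}\ \ wN(0,\delta_1^2)+(1-w)N(0,\delta_2^2).
\end{equation}
\begin{enumerate}
\item[(P2)] $\Pi_n$ has the form \eqref{Eq:Mixture}, and $(w,p\delta_1^2,p\delta_2^2)$ falls in each fixed nonempty open subset of $(0,1)\times(0,\infty)^2$ with probability $e^{-o(n)}$.
\item[(P3)] $\|\beta^0\|=O(1)$, and there are index sets $\cS$ with $|\cS|=o(n)$ and $\|\beta^0_{\cS^c}\|\to0$.
\end{enumerate}
The Beta and Inverse-Gamma hyperpriors in the simulations of \cite{nevo} satisfy (P2), since the density they give to $(w,p\delta_1^2,p\delta_2^2)$ is at least $n^{-C}$ on each compact set.

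\begin{theorem}
\label{Thm:Main}
Assume (M1)--(M4), and let $\hat\beta$ be a Bayes estimator.
\begin{enumerate}[(i)]
\item Let $\kappa<\kappa_c$. For every prior that satisfies (P1) and every $\eta>0$, the posterior probability of $\|\Sigma^{1/2}(\beta-\beta^0)\|>\eta$ tends to zero in probability, and $\|\hat\beta-\beta^0\|\pto0$.
\item Let $\kappa>\kappa_c$ and $\Sigma=I$, and assume (P2) and (P3). Then (P1) holds, but $P(\|\hat\beta-\beta^0\|\ge c)\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

We show in Section \ref{Sec:Example} that $\kappa_c=1$ for a correct likelihood. Part (i) therefore contains the theorem of \cite{nevo}, with the error density known or known up to scale, whenever $\operatorname{tr}\Sigma=O(p)$. This includes the case $\Sigma=I$ treated in their proof. To see the inclusion, draw $\beta^0$ from \eqref{Eq:Mixture} with $w=o_p(1)$, $pw\delta_1^2=O_p(1)$ and $p\delta_2^2=o_p(1)$; these conditions are weaker than theirs. In the norm $\|\Sigma^{1/2}\cdot\|$, the vector $\beta^0$ is then within $o_p(1)$ of a vector of size $O_p(1)$ with $o_p(n)$ nonzero entries. So $e^{o(n)}$ disjoint cells of diameter $\eta$ carry prior mass $1-o(1)$. If there are $N$ cells, those of mass below $1/(nN)$ have total mass at most $1/n$. Hence (P1) holds in probability, and we may condition on $\beta^0$.

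Above the threshold we can describe the estimator completely, under one more condition.

\begin{theorem}
\label{Thm:Limit}
In the setting of Theorem \ref{Thm:Main}(ii), suppose that the maximizer $(\theta_*,\tau_*)$ of $G_\kappa$ is unique. Let $(q_*,s_*)$ be the corresponding solution of \eqref{Eq:System}. Then
\[
\|\hat\beta-\beta^0-m_{\theta_*,\tau_*}\|\pto0 .
\]
In particular, $\hat\beta-\beta^0$ is within $o_p(1)$ of a vector uniformly distributed on the sphere of radius $\sqrt{q_*}$. A draw $(\theta,\beta)$ from the posterior satisfies $\theta\pto\theta_*$ and $\|\beta-\hat\beta\|^2\pto s_*$. The empirical distribution of the $\sqrt p(\beta_j-\beta_j^0)$ converges in probability to $N(0,q_*+s_*)$.
\end{theorem}

The error of the Bayes estimator thus has the form that \cite{elkaroui} found for M-estimators: a deterministic length and a uniform direction. The failure is caused by the tails of the hyperprior, and it disappears when they are removed. The next statement follows from an entropy argument in the spirit of \cite{kleijn}.

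\begin{proposition}
\label{Prop:Trunc}
Assume (M1)--(M4), (P1) and $\|\Sigma\|_{op}=O(1)$. Let $\Pi_n$ have the form \eqref{Eq:Mixture}, with a hyperprior supported on $\{w\le\eta_n,\ p\delta_2^2\le\eta_n\}$ for some $\eta_n\to0$. Then the conclusion of Theorem \ref{Thm:Main}(i) holds for every $\kappa\in(0,1)$.
\end{proposition}

\section{Example}
\label{Sec:Example}
Two simple criteria often determine $\kappa_c$. Let $\psi$ be the right derivative of $-\log f_{\theta_0}$. It is bounded and nondecreasing, so it defines a finite measure $d\psi$.

\begin{proposition}
\label{Prop:Check}
Assume (M3) and (M4).
\begin{enumerate}[(a)]
\item If $D_\theta(0,s)\le0$ for all $\theta\in\Theta$ and $s>0$, then $\kappa_c=1$.
\item Let $\epsilon_1$ have a bounded density $g$ that is continuous $d\psi$-almost everywhere, and put $\Delta=E\psi(\epsilon_1)^2-\int g\,d\psi$. If $\Delta>0$, then $\kappa_c=0$. If $\Delta<0$, then $\kappa_c>0$.
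\end{enumerate}
\end{proposition}

For a correct likelihood, $-D_\theta(0,s)$ is a Kullback--Leibler divergence, so (a) applies. By Jensen's inequality, (a) also applies under the exponential moment condition $E\cL\le1$. For smooth $\psi$ we have $\Delta=E\psi^2-E\psi'$.

We now take the model implemented by \cite{nevo}.

\begin{corollary}
\label{Cor:Laplace}
Let $f_\theta(t)=\frac\theta2e^{-\theta|t|}$, $\Theta=(0,\infty)$ and $E|\epsilon_1|<\infty$.
\begin{enumerate}[(a)]
\item If the errors are a scale mixture of Laplace distributions, then $\kappa_c=1$.
\item If they have a bounded density $g$, continuous at zero, with $2g(0)E|\epsilon_1|<1$, then $\kappa_c=0$. This holds for every symmetric log-concave $g$ that is not a Laplace density.
\item If they have the distribution $(1-\eta)N(0,1)+\eta N(0,\eta^4)$ with $\eta>0$ small enough, then $0<\kappa_c\le1/2$.
\end{enumerate}
\end{corollary}

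Consider the exponential power errors $g(t)\propto e^{-|t|^\alpha}$. They fall under (a) for $\alpha\le1$, by complete monotonicity, and under (b) for $\alpha>1$. So with $\Sigma=I$, (P2) and (P3), and for any $\kappa\in(0,1)$, the hierarchical Bayes estimator is consistent if and only if $\alpha\le1$. In particular it is inconsistent for normal errors. Part (c) shows that neither criterion of Proposition \ref{Prop:Check} can replace \eqref{Eq:kc}: for those errors, consistency depends on the number of predictors.

\section{Discussion}
\label{Sec:Discuss}
Under a working likelihood, prior mass near the truth guarantees consistency up to the ratio \eqref{Eq:kc} and not beyond it. The hierarchical normal mixture is a least favorable prior in this respect, although it is designed for sparse signals. Truncating its hyperprior restores consistency for all error distributions allowed by (M3) and (M4).

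We have not treated the single value $\kappa=\kappa_c$, and we give no rates of convergence. The uniqueness of the maximizer in Theorem \ref{Thm:Limit} is an assumption on a function of at most two variables, which we have not verified in general; Theorem \ref{Thm:Main} does not use it. Our proofs rely on the rotation invariance of the design and on the convexity of $\rho$. The threshold for other designs, or for a Student working likelihood, remains open.

\section{Proofs}
\label{Sec:Proofs}
The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write w.h.p.\ for ``with probability tending to one'' and $d_2$ for the quadratic Wasserstein distance. We use the standard bound $P(\|W\|_{op}>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$. We also use the following inequalities \citep[see][]{bgl}. If $\nu$ has density $e^{-U}$ and $U(u)-\lambda\|u\|^2/2$ is convex, then
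\begin{equation}
\label{Eq:LC}
\begin{gathered}
\operatorname{Var}_\nu(h)\le\lambda^{-1}\int\|\nabla h\|^2d\nu,\qquad
\lambda\, d_2(\nu',\nu)^2\le2\,\mathrm{KL}(\nu'|\nu),\\
\nu\Bigl(\Bigl|h-\int h\,d\nu\Bigr|>t\Bigr)\le2e^{-\lambda t^2/2}.
\end{gathered}
\end{equation}
Here $\nu'$ is any probability measure, and $h$ is locally Lipschitz in the first (Poincar\'e) inequality and $1$-Lipschitz in the last.

We record some properties of $\ell=\ell_{\theta,s}$ for $s>0$. It is $\theta K$-Lipschitz, and it is concave because convolution preserves log-concavity. The function $\ell(y)+y^2/(2s)$ is a log-Laplace transform, so $-1/s\le\ell''\le0$. Since $\ell$ is analytic and not affine, $\ell'$ is strictly decreasing. Hence $a>0$ by (M3), and $b>0$ when $q>0$. The heat equation and Gaussian integration by parts give
\begin{equation}
\label{Eq:Heat}
\partial_s\ell=\tfrac12(\ell''+\ell'^2),\qquad \partial_qD=-\tfrac12b,\qquad\partial_sD=\tfrac12(a-b).
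\end{equation}
Finally, $|f'_\theta|\le\theta Kf_\theta$ and $f_\theta(y+h)/f_\theta(y)$ lies between $e^{-\theta K|h|}$ and $e^{\theta K|h|}$. Placing one derivative on $f_\theta$ and the others on the normal kernel, we get
\begin{equation}
\label{Eq:Deriv}
|\ell^{(k)}_{\theta,s}|\le C_ks^{-(k-1)/2}\quad(k\ge1),\qquad
|\ell_{\theta,s}-\ell_{\theta,s'}|\le C|\sqrt s-\sqrt{s'}|,
\end{equation}
uniformly in $y$, for bounded $s,s'$ and for $\theta$ in a compact set. The second bound follows from the first and \eqref{Eq:Heat}, and it extends to $s'=0$.

\subsection{Proof of Proposition \ref{Prop:Free}}
Fix $\theta$ and $\tau$, and write $\ell_s=\ell_{\theta,s}$. Consider the continuous map $(q,s)\mapsto(q',s')$ given by $s'=\kappa/(b+\kappa/\tau)$ and $q'=s'^2a/\kappa$. Since $b\le C/\sqrt s$, it sends $[0,\tau^2\theta^2K^2/\kappa]\times[s_0,\tau]$ into itself when $s_0>0$ is small. Brouwer's theorem gives a solution of \eqref{Eq:System}, and $q>0$ because $a>0$.

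We prove the stated limits for an arbitrary solution, which also proves uniqueness. The method is an interpolation that satisfies an approximate Hamilton--Jacobi equation, a point of view due to \cite{guerra} and \cite{mourrat}; see \cite{chen} for perceptron models. Here log-concavity gives enough regularity to follow a single characteristic line.

\medskip\noindent\emph{Step 1: the interpolation.}
Take the errors from one infinite sequence and condition on it. Let $z\in\R^n$ and $\zeta\in\R^p$ be independent standard normal vectors, and let $\EE$ be the expectation over $\omega=(W,z,\zeta)$. For $t\in[0,1]$ and $x=(Q,S,A,B)\in[0,\infty)^4$ put $y_i(u)=\epsilon_i+\sqrt Qz_i-\sqrt tW_i^Tu$ and
\begin{align*}
H(u)&=\sum_{i}\bigl[\ell_S(y_i(u))-\ell_{\theta_0,0}(\epsilon_i)\bigr]+\sqrt{nA}\,\zeta^Tu-\frac{nB}2\|u\|^2,\\
F(t,x)&=\frac1n\EE\log\int e^{H}d\gamma_\tau .
\end{align*}
Let $\langle\cdot\rangle$ average over independent draws $u,\tilde u$ from the probability measure $\nu$ proportional to $e^Hd\gamma_\tau$. This measure satisfies \eqref{Eq:LC} with $\lambda=p/\tau$, and it equals $\nu_{\theta,\tau}$ at $(t,x)=(1,0)$. Define $R_1=\|u\|^2$, $R_2=u^T\tilde u$ and
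\[
N_1=\frac1n\sum_i(\ell_S''+\ell_S'^2)(y_i(u)),\qquad N_2=\frac1n\sum_i\ell_S'(y_i(u))\,\ell_S'(y_i(\tilde u)).
\]
For $x\in(0,\infty)^4$, Gaussian integration by parts and \eqref{Eq:Heat} give
\begin{equation}
\label{Eq:Grad}
\nabla_xF=\tfrac12\EE\bigl\langle(N_1-N_2,\ N_1,\ R_1-R_2,\ -R_1)\bigr\rangle,\qquad
\partial_tF=\tfrac12\EE\langle R_1N_1-R_2N_2\rangle .
\end{equation}

\medskip\noindent\emph{Step 2: regularity.}
Let $\Xi=1+n^{-1/2}(\|W\|_{op}+\|z\|+\|\zeta\|)$. All its moments are bounded. For bounded $x$, integration by parts in $u$ gives
\[
p=\bigl\langle u^T(pu/\tau-\nabla H)\bigr\rangle\ge(p/\tau)\langle\|u\|^2\rangle-Cn\Xi\langle\|u\|\rangle,
\]
so $\langle\|u\|^2\rangle\le C\Xi^2$. If $\nu$ and $\nu'$ correspond to $H$ and $H'$, then \eqref{Eq:LC} gives
\begin{equation}
\label{Eq:Stab}
\frac p\tau d_2(\nu,\nu')^2\le\mathrm{KL}(\nu|\nu')+\mathrm{KL}(\nu'|\nu)=\int(H-H')\,d(\nu-\nu').
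\end{equation}
Suppose $\|\nabla(H-H')(u)\|\le\alpha(1+\|u\|)$ for all $u$. Evaluating the last integral on an optimal coupling, we obtain $d_2(\nu,\nu')\le C\alpha(\Xi+\Xi')/n$.

Now restrict $x$ to a compact convex set $\mathcal K\subset(0,\infty)^4$. The constants below are uniform in $t\in[0,1]$, $x\in\mathcal K$ and the errors. We have $\nabla H=-\sqrt t\,W^T\ell_S'(y)+\sqrt{nA}\,\zeta-nBu$. By \eqref{Eq:Heat} and \eqref{Eq:Deriv}, we may take $\alpha=Cn\Xi^2\|x-x'\|$ when only $x$ changes, and $\alpha=C\sqrt n(\Xi+\Xi')\|\omega-\omega'\|$ when only $\omega$ changes. In these two cases, respectively,
\begin{equation}
\label{Eq:TwoLip}
d_2(\nu,\nu')\le C\Xi^3\|x-x'\|,\qquad d_2(\nu,\nu')\le Cn^{-1/2}(\Xi+\Xi')^2\|\omega-\omega'\|.
\end{equation}

The quantities $\langle R_1\rangle^{1/2}$ and $\langle R_2\rangle^{1/2}=\|\langle u\rangle\|$ are $1$-Lipschitz in $d_2$. Each $N_k$ is an average of bounded Lipschitz functions of $(S,y_i(u),y_i(\tilde u))$, and $n^{-1/2}y(u)$ is $C\Xi$-Lipschitz in $(x,u)$. By \eqref{Eq:Grad} and the first bound in \eqref{Eq:TwoLip}, $\nabla_xF$ is therefore bounded and $\Gamma$-Lipschitz in $x\in\mathcal K$, with $\Gamma$ independent of $n$ and $t$.

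By the second bound, the gradient of $\langle R_k\rangle$ in $\omega$ has norm at most $Cn^{-1/2}\Xi^3$. The Poincar\'e inequality, applied to $\omega$ and to $\nu\otimes\nu$, gives
\begin{equation}
\label{Eq:Conc}
\EE\bigl\langle(R_k-\EE\langle R_k\rangle)^2\bigr\rangle\le C/n .
\end{equation}
The $N_k$ are bounded, so the products in \eqref{Eq:Grad} factorize up to $O(n^{-1/2})$. This means that
\begin{equation}
\label{Eq:HJ}
\partial_tF=\cH(\nabla_xF)+O(n^{-1/2}),\qquad\cH(P)=2(P_SP_A-P_QP_A-P_QP_B).
\end{equation}

\medskip\noindent\emph{Step 3: the characteristic.}
Let $x_0=(q,s,a,b)$ and $P_0=\frac12(-b,\,a-b,\,s,\,-q-s)$. Then $\nabla\cH(P_0)=x_0$ and $\cH(P_0)=\frac12[as-b(q+s)]$. At $t=0$ the integral over $u$ is Gaussian. By the strong law, $F(0,x)$ and its gradient converge at $x_0$, for almost every error sequence, to the value and gradient of
\[
D_\theta(Q,S)+\frac\kappa2\Bigl[\frac A{B+\kappa/\tau}-\log\Bigl(1+\frac{\tau B}\kappa\Bigr)\Bigr].
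\]
By \eqref{Eq:System} and \eqref{Eq:Heat}, these limits are $F_0=D+\frac12as-\frac\kappa2\log(\tau/s)$ and $P_0$. Note that $F_0-\cH(P_0)=G_\kappa(\theta,\tau)$.

Fix $T<1$. Choose $h_0>0$ and $\mathcal K$ so that $\mathcal K$ contains the $h_0$-neighborhood of $\{(1-t)x_0:0\le t\le T\}$. For $\|h\|\le h_0$ let
\[
\Psi(t,h)=F\bigl(t,(1-t)x_0+h\bigr)-P_0^Th+t\,\cH(P_0).
\]
Since $\cH$ is a quadratic form, \eqref{Eq:HJ} becomes $\partial_t\Psi=\cH(\nabla_h\Psi)+O(n^{-1/2})$. Hence
\begin{equation}
\label{Eq:Psi}
|\partial_t\Psi|\le2\|\nabla_h\Psi\|^2+O(n^{-1/2}).
\end{equation}
Put $e_n(t)=\sup_{t'\le t}\|\nabla_h\Psi(t',0)\|$, so that $e_n(0)\to0$. Let $t_0<t_1\le T$, $e=e_n(t_1)$ and $\|h\|=\delta\le h_0$. For $t\in[t_0,t_1]$, use \eqref{Eq:Psi} to compare $\Psi(t,h)-\Psi(t,0)$ with its value at $t_0$, and expand both differences to first order in $h$. Maximizing over $h$ and $t$ gives
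\[
\delta e\le\delta e_n(t_0)+\Gamma\delta^2+4(t_1-t_0)(e+\Gamma\delta)^2+O(n^{-1/2}).
\]
As $e$ is bounded, we may enlarge $\Gamma$ so that $\delta=e/(2\Gamma)$ is at most $h_0$. With this choice and $t_1-t_0\le1/(72\Gamma)$,
\[
e^2/(8\Gamma)\le h_0e_n(t_0)+O(n^{-1/2}).
\]
Finitely many such steps give $e_n(T)\to0$. At the point $(T,(1-T)x_0)$, we conclude from \eqref{Eq:Psi} that $F\to F_0-T\cH(P_0)$. At the same point, \eqref{Eq:Grad} and \eqref{Eq:Conc} give $\langle R_1\rangle\to q+s$ and $\langle R_2\rangle\to q$ in $L^2$.

\medskip\noindent\emph{Step 4: the endpoint.}
By \eqref{Eq:Deriv}, the functions $H$ at $(T,(1-T)x_0)$ and at $(1,0)$ differ by at most $Cn\sqrt{1-T}\,\Xi(1+\|u\|^2)$, with $C$ independent of $T$. By Jensen's inequality the two values of $F$ differ by at most $C\sqrt{1-T}$. By \eqref{Eq:Stab} the two measures satisfy $\EE\,d_2^2\le C\sqrt{1-T}$. Letting $T\to1$ gives $F(1,0)\to G_\kappa(\theta,\tau)$ and the two $L^1$ limits. Finally, the gradient of $\log M_n$ in $W$ has norm at most $C\sqrt n\,\Xi$. So $n^{-1}\log M_n$ has conditional variance $O(1/n)$, and \eqref{Eq:G} follows. \qed

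\subsection{Lemmas \ref{Lem:Local}--\ref{Lem:Rotate}: Presentation and proof}
The first lemma confines the problem to a bounded set.

\begin{lemma}
\label{Lem:Local}
There are a compact interval $\Theta_1$, which is a neighborhood of $\theta_0$ in $\Theta$, and constants $R$ and $C_0$, such that w.h.p.:
\begin{enumerate}[(a)]
\item $\cL(\theta,u)\le e^{-n}/(1+\|u\|)$ whenever $\theta\notin\Theta_1$ or $\|u\|>R$;
\item $|\log\cL(\theta,u)-\log\cL(\theta',u')|\le C_0n(|\theta-\theta'|+\|u-u'\|)$ for all $\theta,\theta'\in\Theta_1$, $\|u\|\le R$ and $u'\in\R^p$.
\end{enumerate}
One choice of $\Theta_1$, $R$ and $C_0$ serves for all $\kappa\le1/2$.
\end{lemma}

\begin{proof}
We use only that $p\le\kappa'n$ for some $\kappa'<1$, and we work on the event $\|W\|_{op}\le3\sqrt n$. Fix $0<r_1\le r_2$ and $y\in\R^n$. For $\|u\|\ge r_1$, a bound on the density of $Wu$ and the volume of an $\ell_1$ ball give $P(\|y-Wu\|_1\le4\delta n)\le(C\delta/r_1)^n$. The shell $r_1\le\|u\|\le r_2$ has a $\delta$-net of size $(3r_2/\delta)^p$, and $\|W(u-u')\|_1\le3n\|u-u'\|$. For small $\delta$, a union bound shows that w.h.p., uniformly in $y$, we have $\|y-Wu\|_1\ge\delta n$ on the whole shell. The case $y=0$ gives $\|Wu\|_1\ge cn\|u\|$ for all $u$. Note also that $\rho(t)\ge c|t|-C$, since $\rho$ is convex and $e^{-\rho}$ is integrable.

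Let $\Theta=(0,\infty)$. Then $\|\epsilon\|_1/n\to E|\epsilon_1|>0$. The triangle inequality for small and large $\|u\|$, and the shell bound with $y=\epsilon$ in between, give $\|\epsilon-Wu\|_1\ge cn(1+\|u\|)$ for all $u$. With $v=\theta(1+\|u\|)$ we get
\[
n^{-1}\log\cL(\theta,u)\le C+\log v-cv-\log(1+\|u\|),
\]
which implies (a).

Let $\Theta=\{\theta_0\}$. Given $\eta>0$, choose $k$ such that w.h.p.\ at most $\eta n$ errors exceed $k$ in absolute value. The sum of $|W_i^Tu|$ over these indices is at most $3\sqrt\eta\,n\|u\|$. Each of them contributes at least $-\theta_0K|W_i^Tu|$ to $-\log\cL$, and each other index contributes at least $c|W_i^Tu|-C_k$. For small $\eta$ we get $-\log\cL\ge cn\|u\|-Cn$, which implies (a).

For (b), $\log\cL$ is $3\theta Kn$-Lipschitz in $u$. When $\Theta=(0,\infty)$, its derivative in $\theta$ is at most $n/\theta+K\|\epsilon-Wu\|_1$ in absolute value.
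\end{proof}

From now on we work on the event of Lemma \ref{Lem:Local}. Since $\cL(\theta_0,0)=1$, on this event $\cL\le e^{Cn}$ everywhere. Set $G_\kappa(\theta,0)=D_\theta(0,0)\le0$. By the law of large numbers, the convergence in \eqref{Eq:G} then holds for $\tau=0$ too.

\begin{lemma}
\label{Lem:G}
$G_\kappa$ is continuous on $\Theta\times[0,\infty)$ and is at most $-1$ outside a compact set. For $\tau>0$, $\partial_\tau G_\kappa=\kappa(q+s-\tau)/(2\tau^2)$.
\end{lemma}

\begin{proof}
For $\theta$ in a compact set and bounded $\tau$, \eqref{Eq:System} and \eqref{Eq:Deriv} give $s\le\tau$, $q\le C\tau^2$ and $1-s/\tau\le C\sqrt s$. Compactness and uniqueness show that $(q,s)$ is continuous in $(\theta,\tau)$ for $\tau>0$. The same bounds show that the bracket in \eqref{Eq:G} vanishes as $\tau\to0$. This proves continuity.

For $\theta\notin\Theta_1$ we have $M_n\le e^{-n}$. For all $\theta$,
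\[
M_n\le e^{-n}+e^{Cn}\gamma_\tau(\|u\|\le R)\le e^{-n}+e^{Cn}(eR^2/\tau)^{p/2}.
\]
This gives the second claim. For the third, integrate the identity $\partial_\tau\log M_n=p(\int\|u\|^2d\nu_{\theta,\tau}-\tau)/(2\tau^2)$ over an interval, and use Proposition \ref{Prop:Free} and dominated convergence.
\end{proof}

Thus $\Lambda_\kappa=\max_{\Theta\times[0,\infty)}G_\kappa$ exists, and $\Lambda_\kappa\ge G_\kappa(\theta_0,0)=0$.

Let $\Pi$ be any nonrandom probability measure for $(\theta,u)$, and let $\sigma_r$ be the uniform distribution on the sphere of radius $r$. For a set $\cA$ that may depend measurably on the data, put
\[
I(\cA)=\int_\cA\cL\,d\Pi,\qquad
\bar I(\cA)=\iint\one_\cA(\theta,v)\,\cL(\theta,v)\,\sigma_{\|u\|}(dv)\,\Pi(d\theta,du).
\]
We write $I$ and $\bar I$ when $\cA$ is the whole space. Call $\cA$ \emph{equivariant} if, for every orthogonal matrix $O$, $(\theta,u)\in\cA(WO,\epsilon)$ is equivalent to $(\theta,Ou)\in\cA(W,\epsilon)$. For $\cB\subset\R^p$, let $\cB^\delta$ be the set of points at distance at most $\delta$ from $\cB$.

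\begin{lemma}
\label{Lem:Rotate}
\begin{enumerate}[(a)]
\item If $\cA$ is equivariant, then $P\bigl(I(\cA)>n\bar I(\cA)\bigr)\le1/n$.
\item Fix $\theta'\in\Theta_1$, $\tau\ge0$ and $\delta>0$. W.h.p., for all Borel sets $\cB$, all $\theta\in\Theta_1$ with $|\theta-\theta'|\le\delta$ and all $r\le R$ with $|r-\sqrt\tau|\le\delta$,
\[
\int_\cB\cL(\theta,v)\,\sigma_r(dv)\le2e^{3C_0\delta n}M_n(\theta',\tau)\,\nu_{\theta',\tau}(\cB^{2\delta}).
\]
\item Let $J$ be closed in $\Theta\times[0,\infty)$, and let $\cA=\{(\theta,u):(\theta,\|u\|^2)\in J\}$. Then $n^{-1}\log\bar I(\cA)$ and $n^{-1}\log I(\cA)$ are at most $\max\{-1,\sup_JG_\kappa\}+o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace $W$ by $WO$, where $O$ is an independent Haar orthogonal matrix. This does not change the distribution of the data, and it turns $\cL(\theta,u)$ into $\cL(\theta,Ou)$. It leaves $\bar I(\cA)$ unchanged, and the mean of $I(\cA)$ over $O$ is $\bar I(\cA)$. Apply Markov's inequality.

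(b) Under $\gamma_\tau$ the direction is uniform and independent of the norm. For large $n$ the norm is within $\delta$ of $\sqrt\tau$, and hence within $2\delta$ of $r$, with probability at least $1/2$. Apply Lemma \ref{Lem:Local}(b) along each ray.

(c) The region in Lemma \ref{Lem:Local}(a) contributes at most $e^{-n}$ to $\bar I(\cA)$. Cover the compact set $J\cap(\Theta_1\times[0,R^2])$ by finitely many neighborhoods as in (b), centered at its own points. Apply (b) with $\cB=\R^p$ and Proposition \ref{Prop:Free}, and let $\delta\to0$. The bound for $I(\cA)$ follows from (a).
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Sign}}
Substitution shows that $(\theta,q,s)$ belongs to $\mathcal C$ and has $s^2a/q=\kappa$ if and only if $(q,s)$ solves \eqref{Eq:System} with $\tau=q+s$ and $G_\kappa(\theta,\tau)\ge0$.

Suppose that $G_\kappa(\theta,\cdot)$ is nonnegative somewhere on $(0,\infty)$. By Lemma \ref{Lem:G} it attains a nonnegative maximum at some $\tau>0$, and there $\tau=q+s$. Hence $\kappa\ge\kappa_c$. This proves the first claim.

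Now let $\kappa>\kappa_c$, and choose $(\theta,q_0,s_0)\in\mathcal C$ with $s_0^2a/q_0<\kappa$. For $(q,s)=(q_0-h,s_0+h)$ and $h$ near zero, define $\kappa(h)$ and $\tau(h)$ by the two equations \eqref{Eq:System}. These functions are smooth, and $\tau(0)=q_0+s_0$. View the right side of \eqref{Eq:G} as a function of four free variables $(q,s,\tau,\kappa)$. At $h=0$ its derivatives in $q$, $s$ and $\tau$ vanish, by \eqref{Eq:System} and \eqref{Eq:Heat}. Its derivative in $\kappa$ is $\frac12[q/s-\log(1+q/s)]>0$.

Next, \eqref{Eq:Heat} and $-1/s\le\ell''\le0$ give
\[
(\partial_q-\partial_s)a=E\bigl[\ell''^2-2\ell'^2\ell''\bigr]\le(b+2a)/s .
\]
Therefore, at $h=0$,
\[
\frac{d}{dh}\log\kappa(h)=\frac2s+\frac1q-\frac{(\partial_q-\partial_s)a}{a}\ge\frac1q-\frac b{sa}=\frac1q-\frac1{q+s}>0 .
\]
For a small $h>0$ we thus have $\kappa(h)<\kappa$ and $G_{\kappa(h)}(\theta,\tau(h))>0$.

Let $\Pi$ fix the scale at $\theta$, put the normal prior with parameter $\tau(h)$ on the first $\lfloor\kappa(h)n\rfloor$ coordinates, and set the other coordinates to zero. By Proposition \ref{Prop:Free}, $n^{-1}\log I\pto G_{\kappa(h)}(\theta,\tau(h))$. By Lemma \ref{Lem:Rotate}(c), this limit is at most $\Lambda_\kappa$. So $\Lambda_\kappa>0$, and every maximizer has $\tau>0$. \qed

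\subsection{Proof of Theorem \ref{Thm:Main}}
Let $\Pi$ be the prior of $(\theta,u)$, so that the posterior is $\mu(\cA)=I(\cA)/I$. Under (P1), restrict the integral $I$ to a small neighborhood of $(\theta_0,0)$ and use Lemma \ref{Lem:Local}(b). This gives the first of the following statements, and Lemma \ref{Lem:Local}(a) then gives the second:
\begin{equation}
\label{Eq:Denom}
n^{-1}\log I\ge-o_p(1),\qquad\int_{\{\theta\notin\Theta_1\}\cup\{\|u\|>R\}}(1+\|u\|)\,d\mu\pto0 .
\end{equation}

\medskip\noindent\emph{Part (i).}
By Proposition \ref{Prop:Sign} and Lemma \ref{Lem:G}, the supremum of $G_\kappa$ over $J=\Theta\times[\eta^2,\infty)$ is negative. Lemma \ref{Lem:Rotate}(c) and \eqref{Eq:Denom} give $\mu(\|u\|\ge\eta)\pto0$. By (M2), $\|\beta-\beta^0\|\le C\|u\|$, so \eqref{Eq:Denom} shows that the posterior mean is consistent. The posterior expected loss at $\beta^0$ tends to $L(0)$. At all points at distance $2\eta$ or more from $\beta^0$, it is at least $L(\eta)-o_p(1)$. Hence every minimizer is consistent.

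\medskip\noindent\emph{Part (ii).}
Here $u=\beta-\beta^0$. We first prove (P1) and the bound
\begin{equation}
\label{Eq:Lower}
n^{-1}\log I\ge\Lambda_\kappa-o_p(1).
\end{equation}
Fix $\tau\ge0$ and $\eta\in(0,1/4)$. Under the prior, consider the event that
\[
\eta<w<2\eta,\qquad1/\eta<p\delta_1^2<2/\eta,\qquad|\sqrt p\,\delta_2-\sqrt\tau|<\eta,
\]
that the coordinates drawn from the first component are exactly those in $\cS$, and that $\|\beta_\cS-\beta^0_\cS\|\le\eta$. For large $n$, the centered ball of radius $\eta$ in $\R^{\cS}$ has $N(0,\delta_1^2I)$ mass at least $1/2$. Shifting it by $\beta_\cS^0$ multiplies its mass by at least $\exp(-\|\beta^0\|^2/(2\delta_1^2))$. By (P2) and (P3), the event has probability at least
\[
e^{-o(n)}\,\eta^{|\cS|}(1-2\eta)^p\,\tfrac12e^{-\eta p\|\beta^0\|^2/2}\ge e^{-C\eta n}
\]
for large $n$, with $C$ independent of $\eta$. Given the event, $\beta_{\cS^c}=\delta_2\zeta_{\cS^c}$ for an independent standard normal $\zeta\in\R^p$. The vector $v=\sqrt{\tau/p}\,\zeta$ has distribution $\gamma_\tau$, and
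\begin{equation}
\label{Eq:Couple}
\|u-v\|\le\eta+\|\beta^0_{\cS^c}\|+\eta\|\zeta\|/\sqrt p+\|v_\cS\| .
\end{equation}
With $\tau=0$ we get $\Pi(\|u\|\le4\eta)\ge\frac12e^{-C\eta n}$ for every small $\eta$, which implies (P1).

Now let $(\theta_*,\tau)$ be a maximizer of $G_\kappa$. Since $\Lambda_\kappa>0$, we have $\tau>0$, $\theta_*\in\Theta_1$ and $\nu_{\theta_*,\tau}(\|v\|>R)\pto0$. The columns of $W$ are exchangeable, so $E\int\|v_\cS\|^2d\nu_{\theta_*,\tau}=O(|\cS|/p)\to0$. Thus w.h.p.\ the set $\{\|v\|\le R,\ \|v_\cS\|\le\eta\}$ has $\nu_{\theta_*,\tau}$ mass at least $1/2$. On this set \eqref{Eq:Couple} is at most $C\eta$. Lemma \ref{Lem:Local}(b) gives
\[
I\ge\tfrac12e^{-C\eta n}\,\pi\bigl(\theta\in\Theta_1,\ |\theta-\theta_*|\le\eta\bigr)\,M_n(\theta_*,\tau),
\]
and \eqref{Eq:Lower} follows as $\eta\to0$.

By \eqref{Eq:Lower}, $\mu(\log\cL<n\Lambda_\kappa/2)\le e^{n\Lambda_\kappa/2}/I\pto0$. So the posterior of $u$ concentrates on
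\[
\mathcal U=\{u:\ \log\cL(\theta,u)\ge n\Lambda_\kappa/2\text{ for some }\theta\in\Theta\}.
\]
By Lemma \ref{Lem:Local}(a), this set is compact and lies in the ball of radius $R$. It is convex, because $\log\cL$ is concave as a function of $(\theta,\theta u)$ and the map $(\theta,v)\mapsto v/\theta$ preserves convex sets. The law of large numbers and Lemma \ref{Lem:Local} give $\sup_\theta\log\cL(\theta,0)=o_p(n)$. By Lemma \ref{Lem:Local}(b), the point $u^\circ$ of $\mathcal U$ nearest to the origin therefore has $\|u^\circ\|\ge c$ w.h.p.

By convexity, every $u\in\mathcal U$ satisfies
\[
u^Tu^\circ\ge\|u^\circ\|^2\qquad\text{and}\qquad\|u-u^\circ\|^2\le\|u\|^2-c^2 .
\]
The first inequality and \eqref{Eq:Denom} show that the posterior mean of $u$ has norm at least $c-o_p(1)$. By the second, the posterior expected loss at $\beta^0$ exceeds that at $\beta^0+u^\circ$ by at least
\[
\min_{c\le r\le R}\bigl[L(r)-L(\sqrt{r^2-c^2})\bigr]-o_p(1).
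\]
The minimum is positive and $L$ is uniformly continuous. So w.h.p.\ a ball of fixed radius around $\beta^0$ contains no minimizer. \qed

\subsection{Proof of Theorem \ref{Thm:Limit}}
Write $\tau,q,s$ for $\tau_*,q_*,s_*$, and put $\nu=\nu_{\theta_*,\tau}$ and $m=m_{\theta_*,\tau}$. By Lemma \ref{Lem:G}, $\tau=q+s$. Replacing $W$ by $WO$ replaces $m$ by $O^Tm$, so $m$ is spherically symmetric. By Proposition \ref{Prop:Free}, $\|m\|^2\pto q$. Convergence in probability below refers to the joint distribution of the data and a draw $(\theta,u)$ from $\mu$. By \eqref{Eq:Denom} we may restrict all sets to $\theta\in\Theta_1$ and $\|u\|\le R$.

\medskip\noindent\emph{Step 1: the norm and the overlap.}
Outside any neighborhood of $(\theta_*,\tau)$, the supremum of $G_\kappa$ is less than $\Lambda_\kappa$. Lemma \ref{Lem:Rotate}(c) and \eqref{Eq:Lower} give $\theta\pto\theta_*$ and $\|u\|^2\pto\tau$. The set
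\[
\cA=\bigl\{|\theta-\theta_*|\le\delta,\ \bigl|\|u\|-\sqrt\tau\bigr|\le\delta,\ |m^T(u-m)|>\eta\bigr\}
\]
is equivariant. Let $\delta$ be small compared with $\eta$. Lemma \ref{Lem:Rotate}(a),(b) and the concentration inequality in \eqref{Eq:LC} for $\nu$ give
\[
n^{-1}\log I(\cA)\le\Lambda_\kappa+3C_0\delta-c\eta^2+o_p(1).
\]
For small $\delta$, \eqref{Eq:Lower} shows that $\mu(\cA)\pto0$. Hence $m^Tu\pto q$ and $\|u-m\|^2\pto\tau-q=s$.

\medskip\noindent\emph{Step 2: the coordinates of $u$ are normal.}
For $v\in\R^p$ let $\chi_v(t)=p^{-1}\sum_j\exp(it\sqrt p\,v_j)$. This function is $|t|$-Lipschitz in $v$ and $\|v\|$-Lipschitz in $t$. For $u\ne0$ write $m=\alpha_uu+r_u\xi$, where $r_u\ge0$ and $\xi$ is a unit vector orthogonal to $u$. Fix $t$ and $\eta$, and now let
\[
\cA=\bigl\{u\neq0:\ |\chi_m(t)-\chi_u(\alpha_ut)\,e^{-t^2r_u^2/2}|>\eta\bigr\}.
\]
Fix data with $\|m\|^2\le2q$, fix $u$, and replace $W$ by $WO$ with $O$ Haar distributed. Given $Ou$, the likelihood ratio, $\alpha_u$ and $r_u$ are determined, while $\xi$ is uniform on the unit sphere of $u^\perp$. Represent $\xi$ as the normalized projection on $u^\perp$ of a standard normal $\zeta\in\R^p$. Then $\|\xi-\zeta/\sqrt p\|$ exceeds any fixed positive number with exponentially small probability. Moreover, $\chi_{\alpha_uu+r_u\zeta/\sqrt p}(t)$ is an average of independent bounded variables, with mean $\chi_u(\alpha_ut)e^{-t^2r_u^2/2}$. By Hoeffding's inequality, $P(u\in\cA\mid Ou)\le e^{-cn}$ for large $n$, uniformly in $u$.

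The mean of $I(\cA)$ over $O$ is therefore at most $e^{-cn}\bar I$. By Markov's inequality, $I(\cA)\le ne^{-cn}\bar I$ w.h.p. Lemma \ref{Lem:Rotate}(c) and \eqref{Eq:Lower} now give $\mu(\cA)\pto0$.

By Step 1, $\alpha_u\pto q/\tau>0$ and $r_u^2\pto q-q^2/\tau$. By spherical symmetry, $\chi_m(t)\pto e^{-qt^2/2}$. Hence $\chi_u(qt/\tau)\pto\exp(-q^2t^2/(2\tau))$ for every $t$; that is, $\chi_u(t)\pto e^{-\tau t^2/2}$. Since also $\|u\|^2\pto\tau$, the empirical distribution of the $\sqrt p\,u_j$ converges to $N(0,\tau)$ in $d_2$, in probability.

\medskip\noindent\emph{Step 3: linear functionals.}
For $v\in\R^p$, let $d(v)$ be $\|v_\cS\|$ plus the $d_2$ distance between $N(0,\tau)$ and the empirical distribution of $(\sqrt p\,v_j)_{j\notin\cS}$. Let $\bar u$ agree with $u$ on $\cS$ and with $\beta$ on $\cS^c$. Then $\|\bar u-u\|=\|\beta^0_{\cS^c}\|\to0$, and the prior of $\bar u$ is invariant under permutations of $\cS^c$. Convergence in $d_2$ implies uniform integrability of the squares, and $|\cS|=o(p)$. So Step 2 gives $d(\bar u)\pto0$. Also, $\gamma_\tau(d\le\delta)\ge1/2$ for each $\delta>0$ and large $n$.

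Let $|\theta-\theta_*|\le\delta$ and let $\cB$ be a Borel set. For large $n$, Lemma \ref{Lem:Local}(b) shows that
\[
\one\{u\in\cB,\ \|u\|\le R\}\,\cL(\theta,u)\le e^{4C_0\delta n}\,\one\{v\in\cB^{3\delta}\}\,\cL(\theta_*,v)
\]
whenever $\|\bar u-v\|\le2\delta$. If $d(\bar u)\le\delta$ and $d(v)\le\delta$, then matching the order statistics gives a permutation of $\cS^c$ that brings $\bar u$ within $2\delta$ of $v$. So the average of the left side over all permutations of $\bar u_{\cS^c}$ is at most the average of the right side over all permutations of $v_{\cS^c}$. Integrating over the prior and over $\gamma_\tau$, we obtain, for all $\cB$ simultaneously,
\[
I\bigl(|\theta-\theta_*|\le\delta,\ d(\bar u)\le\delta,\ u\in\cB\bigr)\le2e^{4C_0\delta n}M_n(\theta_*,\tau)\,\nu(\cB^{3\delta}).
\]
Take $\cB=\{u:|e^T(u-m)|>\eta\}$ for a unit vector $e$. If $\delta<\eta/6$, then \eqref{Eq:LC} gives $\nu(\cB^{3\delta})\le2e^{-c\eta^2n}$. Choosing $\delta$ small and using \eqref{Eq:Lower}, we conclude that
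\begin{equation}
\label{Eq:Linear}
\sup_{\|e\|=1}\mu\bigl(|e^T(u-m)|>\eta\bigr)\pto0\qquad\text{for every }\eta>0 .
\end{equation}

\medskip\noindent\emph{Step 4: the estimator.}
By \eqref{Eq:Linear} and \eqref{Eq:Denom}, the posterior mean of $u$ is within $o_p(1)$ of $m$. By \eqref{Eq:Linear} and Step 1, the posterior expected loss at $\beta^0+m+h$ equals $L(\sqrt{s+\|h\|^2})+o_p(1)$, uniformly over $\|h\|\le4\sqrt s$. For all larger $h$ it is at least $L(2\sqrt s)-o_p(1)$. Since $L$ is strictly increasing, every minimizer has $\|h\|\pto0$. \qed

\subsection{Proof of Proposition \ref{Prop:Trunc}}
We need a uniform bound on sets of small entropy.

\begin{lemma}
\label{Lem:Net}
For each $r\in(0,R)$ there are $c,\delta>0$ with the following property. If the nonrandom sets $V_n\subset\{r\le\|u\|\le R\}$ can be covered by $e^{cn}$ balls of radius $\delta$, then w.h.p.\ $\cL\le e^{-cn}$ on $\Theta_1\times V_n$. The constants depend on $\kappa$ only through $\Theta_1$, $R$ and $C_0$.
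\end{lemma}

\begin{proof}
Given $\epsilon$, the mean of $n^{-1}\log\cL(\theta,u)$ depends only on $(\theta,\|u\|)$. By the law of large numbers and equicontinuity, it converges to $D_\theta(\|u\|^2,0)$ uniformly on $\Theta_1\times[r,R]$. Since $\rho$ is convex and not affine, Jensen's inequality gives $D_\theta(\|u\|^2,0)<D_\theta(0,0)\le0$. So the limit is at most $-4c_0$ on this compact set, for some $c_0>0$.

Next, $\log\cL(\theta,u)$ is a $C\sqrt n$-Lipschitz function of the standard normal vector $Wu/\|u\|$. By \eqref{Eq:LC}, w.h.p.\ over $\epsilon$, we have $P(\log\cL(\theta,u)>-2c_0n\mid\epsilon)\le2e^{-c_1n}$ at each point. Put $c=\min(c_0,c_1/2)$ and $\delta=c_0/(4C_0)$. Take a union bound over $2\delta$-nets in $\Theta_1$ and in $V_n$, and apply Lemma \ref{Lem:Local}(b).
\end{proof}

Fix $r$, take $c$ and $\delta$ from the lemma, and put $\delta'=\delta/(2\|\Sigma\|_{op}^{1/2})$. Let $\mathcal F$ be the set of $\beta$ within distance $\delta'$ of a vector with at most $\alpha n$ nonzero entries. Let $V_n$ be the set of the corresponding $u$ with $r\le\|u\|\le R$. It is covered by $\binom p{\lfloor\alpha n\rfloor}C^{\alpha n}$ balls of radius $\delta$, where $C$ depends only on $R$ and $\delta$. For small $\alpha$ this number is at most $e^{cn}$, so the lemma applies.

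Under the prior, more than $\alpha n$ coordinates come from the first component with probability at most $2^p\eta_n^{\alpha n}$. The other coordinates have norm above $\delta'$ with probability at most $P(\chi^2_p>p\delta'^2/\eta_n)$. Hence $n^{-1}\log\Pi_n(\mathcal F^c)\to-\infty$. Since $\cL\le e^{Cn}$, we get $I(\|u\|\ge r)\le e^{-cn}+2e^{-n}$ w.h.p. By \eqref{Eq:Denom}, $\mu(\|u\|\ge r)\pto0$. The proof ends as in Theorem \ref{Thm:Main}(i). \qed

\subsection{Proof of Proposition \ref{Prop:Check}}
By Proposition \ref{Prop:Sign}, $\Lambda_\kappa=0$ implies $\kappa\le\kappa_c$, and $\Lambda_\kappa>0$ implies $\kappa\ge\kappa_c$. For fixed $\theta$, \eqref{Eq:Deriv} and the law of large numbers give, uniformly in $\|u\|\le R$,
\begin{equation}
\label{Eq:Anneal}
\frac1n\log E[\cL(\theta,u)\mid\epsilon]=\frac1n\sum_i\bigl[\ell_{\theta,\|u\|^2}(\epsilon_i)-\ell_{\theta_0,0}(\epsilon_i)\bigr]=D_\theta(0,\|u\|^2)+o_p(1).
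\end{equation}
Under the hypothesis of (a), Markov's inequality and Lemma \ref{Lem:Local}(a) give $G_\kappa\le0$ for every $\kappa<1$. So $\kappa_c=1$.

For (b), let $\theta\to\theta_0$ and $s\downarrow0$. The concave functions $\ell_{\theta,s}$ converge pointwise to $\log f_{\theta_0}$, so $-\ell'_{\theta,s}\to\psi$ at every continuity point of $\psi$. By \eqref{Eq:Deriv}, the limits of $-\ell'_{\theta,s}$ at $\pm\infty$ are $\theta\rho'(\pm\infty)$, and these converge as well. Hence the measures $-\ell''_{\theta,s}(y)dy$ converge weakly to $d\psi$, and
\begin{equation}
\label{Eq:Slope}
2\,\partial_sD_\theta(0,s)=a_\theta(0,s)-b_\theta(0,s)\to\Delta .
\end{equation}

Let $\Delta>0$, and take $\theta=\theta_0$ and any $\kappa$. We have $b\le2\theta_0K\sup g$. As $\tau\to0$, \eqref{Eq:System} gives $s=\tau+O(\tau^2)$ and $q=O(\tau^2)$. The bracket in \eqref{Eq:G} is then $O(\tau^2)$, and $D_{\theta_0}(q,s)=D_{\theta_0}(0,s)+O(\tau^2)$ by \eqref{Eq:Heat}. By \eqref{Eq:Slope}, $G_\kappa(\theta_0,\tau)=\Delta\tau/2+o(\tau)$. Thus $\Lambda_\kappa>0$ for every $\kappa$, and $\kappa_c=0$.

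Let $\Delta<0$, and use the constants of Lemma \ref{Lem:Local} for $\kappa\le1/2$. There is an $r>0$ such that $D_\theta(0,s)\le0$ for all $\theta\in\Theta_1$ and $s\le r^2$. Near $\theta_0$ this follows from \eqref{Eq:Slope}, and elsewhere from continuity and $D_\theta(0,0)<0$. By \eqref{Eq:Anneal}, the ball $\|u\|\le r$ contributes at most $e^{o_p(n)}$ to $M_n(\theta,\tau)$. The shell $r\le\|u\|\le R$ is covered by $(1+2R/\delta)^p$ balls of radius $\delta$, so Lemma \ref{Lem:Net} applies to the whole shell when $\kappa$ is small. Then $\Lambda_\kappa=0$, and so $\kappa_c>0$. \qed

\subsection{Proof of Corollary \ref{Cor:Laplace}}
Here $\theta_0=1/E|\epsilon_1|$, and $d\psi$ is a mass $2\theta_0$ at zero. So $\Delta=\theta_0^2\bigl(1-2g(0)E|\epsilon_1|\bigr)$ whenever $g$ is bounded and continuous at zero.

(a) Write $\epsilon_1=V\epsilon'$, where $\epsilon'$ has density $f_{\theta_0}$ and $V>0$ is independent of it with $EV=1$. By concavity, $E\ell_{\theta,s}(V\epsilon')\le E\ell_{\theta,s}(\epsilon')$. Since $e^{\ell_{\theta,s}}$ is a density, this is at most $E\log f_{\theta_0}(\epsilon')$, which equals $E\log f_{\theta_0}(\epsilon_1)$. Proposition \ref{Prop:Check}(a) applies.

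(b) The first claim is Proposition \ref{Prop:Check}(b). If $g$ is symmetric and log-concave, then $|\epsilon_1|$ has a nondecreasing hazard rate, whose value at zero is $2g(0)$. So $P(|\epsilon_1|>t)\le e^{-2g(0)t}$. Integration gives $2g(0)E|\epsilon_1|\le1$, with equality only for a Laplace density.

(c) As $\eta\to0$, we have $g(0)\ge1/(\eta\sqrt{2\pi})\to\infty$ and $E|\epsilon_1|\to\sqrt{2/\pi}$. So $\Delta<0$ and $\kappa_c>0$ for small $\eta$. For standard normal errors, (b) and Proposition \ref{Prop:Sign} give a point with $G_{1/2}(\theta,\tau)>0$. Multiply each error by $\eta^2$ independently with probability $\eta$. This changes the logarithm of the numerator of $\cL(\theta,u)$ by at most $n(\theta\eta+o_p(1))$, uniformly in $u$. The normalized logarithm of the denominator tends to $-1-\log(2E|\epsilon_1|)$, which changes by $O(\eta)$. Hence $G_{1/2}(\theta,\tau)$ stays positive for small $\eta$, and $\kappa_c\le1/2$. \qed

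\end{document}
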